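\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\gap}{gap}

\title{Model Mis-specification and the Amplification of Data Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mis-specified model can have unequal mean prediction errors across groups even when its data are unbiased. We ask how far this effect can be separated from bias in the data. Suppose that a fraction $\delta$ of the labels is wrong and that the algorithm is not told the groups. If a probit or logit model is correctly specified, the resulting change in the gap between the groups' errors can be held to $O(\delta)$. We show that under mis-specification every learning algorithm can be forced to amplify the label bias. With $n$ samples and a model of large dimension $D$, the smallest change that can be guaranteed is
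\[
\delta+\frac{\sqrt{\delta}}{\log(n/D)},
\]
up to factors of $\log(1/\delta)$. Even with only $1/\delta$ features, every polynomial sample size leaves an amplification factor polynomial in $1/\delta$. The lower bounds allow any amount of computation and predictions outside the model class. The upper bound comes from an algorithm whose bias splits into an algorithmic term, a data term, and an interaction of nearly the smallest possible size.
\end{abstract}

\section{Introduction}

\subsection{Motivation and research questions}

A lender scores applicants with a model trained on past loans, and a small fraction of the repayment records is wrong. An audit finds that the scores are too pessimistic for one demographic group. There are two possible causes: the faulty records, and a model that cannot represent the true risk. The auditor would like to add up the two contributions, and to conclude that a few bad records explain only a proportionally small part of the gap.

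Fu, Liang and Zhang \cite{FLZ} study the second cause in isolation. Assuming unbiased data, they compute the gap that an omitted variable creates in linear and probit regression, and they propose the broader goal of decoupling the causes of unfairness. That goal requires us to understand what happens when both causes are present. Does data bias simply add to algorithmic bias, or does mis-specification magnify it? If it is magnified, can a better algorithm prevent this? How much data would such an algorithm need?

We keep two features of their setting. The output is a risk score, with no downstream decision, and the sensitive attribute is not given to the algorithm. We drop the assumption of unbiased data, and we allow arbitrary learning algorithms.

\subsection{Definitions}

An individual has features $X\in\cX$ with distribution $\mu$, a true outcome $Y\in[0,1]$, a recorded label $\tilde Y\in[0,1]$, and a sensitive attribute $A\in\{0,1\}$ with $\pi=\Pr(A=1)\in(0,1)$. Write
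\[
y=\E(Y\mid X),\qquad \tilde y=\E(\tilde Y\mid X),\qquad g=\Pr(A=1\mid X).
\]
Inner products and $\|\cdot\|$ refer to $L^2(\mu)$, and $\|\cdot\|_1$ to $L^1(\mu)$. The \emph{label bias} is $\Delta=\tilde y-y$. For binary labels, $\|\Delta\|_1$ is the smallest fraction of labels that must be changed to turn $y$ into $\tilde y$.

A \emph{learning algorithm} maps $n$ independent labeled examples, possibly using randomness, to a score $\phi:\cX\to[0,1]$. For $f:\cX\to[0,1]$, let $F(f)=\E\phi$ be the mean score over training sets whose labels are Bernoulli with mean $f(X)$. Labels in $[0,1]$ are handled by first replacing each with a Bernoulli draw of the same mean.

Let $\gap_A(V)=\E(V\mid A=1)-\E(V\mid A=0)$. Following \cite{FLZ}, the \emph{outcome bias} is the difference between the group-level mean prediction errors,
\[
\tau(f)=\gap_A\big(F(f)(X)-Y\big).
\]
Thus $\tau(y)$ is the algorithmic bias studied in \cite{FLZ}, and the effect of label bias is
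\begin{equation}\label{eq:effect}
\tau(\tilde y)-\tau(y)=\frac{\ip{g-\pi}{F(\tilde y)-F(y)}}{\pi(1-\pi)}.
\end{equation}
For a given algorithm and $\mu$, and for $0<\delta\le1$, the \emph{worst-case effect} on two groups of equal size is
\[
\omega(\delta)=\sup\big\{|\tau(\tilde y)-\tau(y)| : \ y,\tilde y,g:\cX\to[0,1],\ \ \|\tilde y-y\|_1\le\delta,\ \ \E g=\tfrac12\big\}.
\]
We call $\omega(\delta)/\delta$ the \emph{amplification factor}.

A \emph{model} is a class $\cH$ of functions $\cX\to[0,1]$. It is \emph{correctly specified} if $y\in\cH$. An algorithm that ignores its data has $\omega=0$, so some accuracy must be required. We ask for very little. An algorithm is \emph{reliable} for $\cH$ under $\mu$ if
\[
h\in\cH\ \text{ and }\ \|f-h\|\le10^{-3}\quad\Longrightarrow\quad\|F(f)-h\|\le10^{-1}.
\]
By Jensen's inequality and the triangle inequality, any algorithm whose expected squared loss is always within $1/200$ of the best in $\cH$ is reliable. Its output need not belong to $\cH$.

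The letters $c$ and $C$ denote positive absolute constants whose values may change between statements.

\subsection{Machine learning fairness literature}

Biased labels and unrepresentative samples are well-documented sources of unfairness \cite{BS,Ober}. Chen, Johansson and Sontag \cite{CJS} decompose disparities into bias, variance and noise. Adebayo et al.\ \cite{Ade} measure the sensitivity of disparities to label errors, and Subramonian et al.\ \cite{Sub} analyze another notion of bias amplification for ridge regression. Our question is what the best possible algorithm can guarantee.

The closest work is multigroup robustness, by Hu, Peale and Shen \cite{HPS}. Given a collection of groups in advance, they use multiaccuracy \cite{HKRR,KGZ} to bound the change in each group's mean prediction by the corruption inside that group. Their sample size grows with the logarithm of the number of groups, so the guarantee does not cover an arbitrary unknown sensitive attribute. A linear versus square-root contrast also appears in instance-targeted poisoning \cite{HKMMM,CKMW}. There the adversary chooses a separate corruption for each test point. Here a single corruption must move the gap between two halves of the population.

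Several of our tools have precedents. The upper bound uses clipped updates as in the regularity lemma of \cite{TTV}, and a telescoping argument over classes of growing complexity, as in \cite{BGHKN,DT}. Its averaging over scales is analogous to commutator estimates in real interpolation \cite{JRW}. The lower bound averages the derivative of a nonlinear map to obtain a linear one, an idea of Lindenstrauss \cite{Lin}. Lower bounds on the rank of linear operators that fix a subspace of $L^1$ appear in \cite{FJS}. We also use Shapley's weights \cite{Sha} and the decoding of polynomials along lines \cite{BF}.

\subsection{Summary of results}

First, we construct for every model an algorithm whose outcome bias is the algorithmic bias $\tau(y)$, plus a data term of size at most $2\delta$ for equal groups, plus an interaction of order $\sqrt\delta\log(1/\delta)/\log(n/D)$ and a sampling error. Here $D$ is the pseudo-dimension of the model.

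Our main result is that this interaction cannot be removed. Under correct specification, $D/\delta^2$ samples give an effect of $O(\delta)$ in probit and logit models. Under mis-specification, every reliable algorithm for these models can be forced to suffer an effect of order $\sqrt\delta/\log(n/D)$, up to a factor $\log(1/\delta)$, once $D$ is large. Preventing amplification therefore takes $\exp(\tilde\Theta(\delta^{-1/2}))$ samples per parameter, where $\tilde\Theta$ hides powers of $\log(1/\delta)$. Sampling bias is amplified in the same way. A second lower bound shows that amplification persists for models with few features. Table~\ref{tab} collects the rates.

\begin{table}[ht]
\centering\small
\caption{Effect of label bias $\delta$ on outcome bias, for the best algorithm in the worst case.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Model & Regime & Effect & Result\\
\midrule
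Correctly specified probit or logit & $n\ge CD/\delta^2$ & $O(\delta)$ & Proposition \ref{prop:correct}\\
Mis-specified & $n/D\ge C\delta^{-16}$, $D$ large & $\tilde\Theta\big(\delta+\sqrt\delta/\log(n/D)\big)$ & Corollary \ref{cor:law}\\
Mis-specified probit or logit & $D\le1/\delta$, $n\le\delta^{-a}$, $\delta$ small & at least $\delta^{1-c/\log a}$ & Corollary \ref{cor:few}\\
\bottomrule
\end{tabular}
\end{table}

Section \ref{sec:reg} proves the upper bound for general regression models. Section \ref{sec:class} proves the lower bounds for binary classification. Their proofs can be read independently.

\section{Regression}\label{sec:reg}

In this section we decompose the outcome bias of a suitably designed algorithm. We begin with the ideal case, in which the decomposition is exact, and then recover it approximately under arbitrary mis-specification.

\subsection{Data generating process}

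The joint distribution of $(X,Y,\tilde Y,A)$ is arbitrary. We measure the size of a class $\cB$ by its Rademacher complexity
\[
\Rad(\cB)=\sup_{x_1,\dots,x_n}\E\sup_{b\in\cB}\frac1n\sum_{i=1}^n\varepsilon_i b(x_i),
\]
where the $\varepsilon_i$ are independent uniform signs. We make the usual separability assumption on $\cH$, so that measurability causes no difficulty.

We use the following standard facts (see \cite[Chapter 26]{SSBD}). Convex hulls and negation leave $\Rad$ unchanged. Composition with a fixed $1$-Lipschitz function does not increase it. It is positively homogeneous, subadditive under sums of classes, and subadditive under unions of classes that contain $0$. For a $[0,1]$-valued class $\cC$, a function that minimizes empirical squared loss over $\cC$ to within $r$ has expected excess loss at most $4\Rad(\cC)+r$.

Let $\cH_\pm=\cH\cup(-\cH)\cup\{1,-1\}$, and suppose that
\[
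\Rad(\cH_\pm)\le r\le 1/144 .
\]
If $\cH$ has pseudo-dimension at most $D$, then $\Rad(\cH_\pm)\le C\sqrt{D/n}$ by the entropy bound for VC-subgraph classes \cite{VW}.

\subsection{Correctly specified model}

Suppose that the model contains both $y$ and $\tilde y$ and is fitted without error. Then \eqref{eq:effect} becomes
\[
\tau(\tilde y)=\tau(y)+\frac{\ip{g-\pi}{\Delta}}{\pi(1-\pi)}.
\]
The two causes add. For equal groups the data term is at most $2\|\Delta\|_1$ in absolute value, because $g$ takes values in $[0,1]$.

Population linear regression with an intercept satisfies the same identity even when it is mis-specified, with $g$ replaced by its linear projection on the included features. That projection need not lie in $[0,1]$, and the bound on the data term is lost. What remains, for least squares over any closed convex class, is $\|F(\tilde y)-F(y)\|\le\|\Delta\|$. This gives only $\omega(\delta)\le2\sqrt\delta$.

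\subsection{Model mis-specification and bias}

We now seek the identity above with a weight in $[0,1]$. Proposition \ref{prop:hull} builds bounded classes whose least squares residuals are well controlled. Proposition \ref{prop:tower} shows that fits over a growing sequence of such classes behave almost like nested orthogonal projections. Theorem \ref{thm:upper} then analyzes the average of these fits.

\begin{proposition}\label{prop:hull}
Let $\cB$ be a uniformly bounded convex class containing $0$. There is a convex class $\cC$ of $[0,1]$-valued functions, with $0\in\cC$ and $\Rad(\cC)\le\Rad(\cB)$, that has the following property. For every $\mu$ and $f:\cX\to[0,1]$, the projection $Pf$ of $f$ onto the closure of $\cC$ in $L^2(\mu)$ satisfies
\begin{equation}\label{eq:vi}
\ip{f-Pf}{b-Pf}\le0\qquad\text{for all }b\in\cB.
\end{equation}
\end{proposition}

\begin{proof}
Let $\clip$ denote truncation to $[0,1]$, and put $U_t(p,b)=\clip((1-t)p+tb)$ for $0<t<1$. Define $\cC^t_0=\{0\}$ and
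\[
\cC^t_{m+1}=\conv\{U_t(p,b):p\in\cC^t_m,\ b\in\cB\}.
\]
These classes increase with $m$, since $U_t(0,0)=0$. Their union $\cC^t$ is the smallest convex class that contains $0$ and is closed under every $U_t(\cdot,b)$. We have $\Rad(\cC^t_{m+1})\le(1-t)\Rad(\cC^t_m)+t\Rad(\cB)$, so $\Rad(\cC^t)\le\Rad(\cB)$.

If $p$ takes values in $[0,1]$, then $U_t(U_t(p,b),b)=U_{2t-t^2}(p,b)$. This is immediate where the first step is not truncated. Where it is truncated, $b$ lies beyond the corresponding endpoint, and both sides equal that endpoint.

Take $t_k=1-2^{-2^{-k}}$, so that $t_k=2t_{k+1}-t_{k+1}^2$ and $t_k\to0$. The classes $\cC^{t_k}$ then increase with $k$. Their union $\cC$ is convex, has $\Rad(\cC)\le\Rad(\cB)$, and is closed under every $U_{t_k}(\cdot,b)$. By continuity, so is its closure. Since truncation does not increase the distance to $f$,
\[
\|f-Pf\|^2\le\|f-U_{t_k}(Pf,b)\|^2\le\|f-Pf-t_k(b-Pf)\|^2 .
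\]
Expand the square, divide by $t_k$, and let $k\to\infty$.
\end{proof}

\paragraph{The algorithm.}
Let $J=\lfloor\log(1/r)/\log144\rfloor\ge1$ and $\cB_1=2^J\conv(\cH_\pm)$. For every $j\ge1$, let $\cC_j$ be the class that Proposition \ref{prop:hull} assigns to $\cB_j$, and set
\[
\cB_{j+1}=2\conv\big(\cB_j\cup\cC_j\cup(-\cC_j)\big).
\]
These classes do not depend on $\mu$. For $j\le J$, let $\phi_j$ minimize empirical squared loss over $\cC_j$ to within $r$. The algorithm outputs
\[
\phi=\frac1J\sum_{j=1}^J\phi_j .
\]

Let $P_j$ be the projection onto the closure of $\cC_j$, and put $P_j=0$ for $j\le0$. These maps are not linear. Define $\rho_j(f)=\ip{f-P_jf}{P_jf}$.

\begin{proposition}\label{prop:tower}
Let $f,f':\cX\to[0,1]$. Then $\rho_j(f)\ge0$, $\sum_j\rho_j(f)\le1$, and
\begin{equation}\label{eq:orth}
|\ip{f-P_jf}{P_if'}|\le2^{i-j}\rho_j(f)\qquad\text{for }i<j .
\end{equation}
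Moreover, the differences $u_j=P_jf'-P_jf$ satisfy, for every integer $s\ge1$,
\begin{equation}\label{eq:square}
\sum_j\|u_j-u_{j-s}\|^2\le s\|f'-f\|^2+8\cdot2^{-s}.
\end{equation}
\end{proposition}

\begin{proof}
Taking $b=0$ in \eqref{eq:vi} gives $\rho_j(f)\ge0$. For $1\le i<j$ we have $\pm2^{j-i}\cC_i\subseteq\cB_j$, so \eqref{eq:vi} and continuity give \eqref{eq:orth}. For $i\le0$ it is trivial. Using \eqref{eq:orth} with $i=j-1$,
\[
\|f-P_{j-1}f\|^2-\|f-P_jf\|^2\ge2\ip{f-P_jf}{P_jf-P_{j-1}f}\ge\rho_j(f).
\]
Summing gives $\sum_j\rho_j(f)\le\|f\|^2\le1$.

Let $d=f'-f$ and $a_j=\ip{d}{u_j}$. Projections onto closed convex sets are firmly nonexpansive, which means $\|u_j\|^2\le a_j$. Hence $0\le a_j\le\|d\|^2$. For $i=j-s$,
\[
\|u_j-u_i\|^2=\|u_j\|^2+\|u_i\|^2-2a_i+2\ip{d-u_j}{u_i}\le a_j-a_i+2\ip{d-u_j}{u_i}.
\]
The function $d-u_j$ is a difference of two residuals at level $j$, and $u_i$ is a difference of two projections at level $i$. By \eqref{eq:orth}, the last term is at most $4\cdot2^{-s}(\rho_j(f)+\rho_j(f'))$, and these bounds sum to at most $8\cdot2^{-s}$. Every partial sum of $a_j-a_{j-s}$ telescopes to at most $s\|d\|^2$.
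\end{proof}

\begin{theorem}\label{thm:upper}
For every $\mu$ and every label mean $f$, the algorithm satisfies
\[
\E\|\phi-f\|^2\le\inf_{h\in\cH}\|h-f\|^2+5\sqrt r.
\]
In particular, it is reliable when $r\le10^{-6}$. For every $\mu$ and $g$ there is a function $w:\cX\to[0,1]$ with $\E w=\pi$ such that, for all $y$ and $\tilde y$,
\begin{equation}\label{eq:decouple}
\big|\ip{g-\pi}{F(\tilde y)-F(y)}-\ip{w-\pi}{\Delta}\big|\le C\left(\frac{\theta\log(e/\theta)}{\log(1/r)}+r^{1/8}\right),\qquad\theta=\|g\|\,\|\Delta\|.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Estimation error.} Since $\Rad(\cB_{j+1})\le6\Rad(\cB_j)$, we have $\Rad(\cC_j)\le12^Jr\le\sqrt r$ for $j\le J$. By the convexity of $\cC_j$ and the excess loss bound,
\[
\E\|\phi_j-P_jf\|^2\le\E\|\phi_j-f\|^2-\|P_jf-f\|^2\le5\sqrt r .
\]
Because $\cH\subseteq\cB_j$, inequality \eqref{eq:vi} implies $\|P_jf-f\|\le\|h-f\|$ for all $h\in\cH$. Averaging over $j$ proves the first claim. It also shows that $\bar Pf=J^{-1}\sum_{j=1}^JP_jf$ satisfies
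\begin{equation}\label{eq:stat}
\|F(f)-\bar Pf\|\le\sqrt5\,r^{1/4}.
\end{equation}
The constants $\pm2^J$ belong to every $\cB_j$, so \eqref{eq:vi} also gives
\begin{equation}\label{eq:mean}
|\E(f-\bar Pf)|\le2^{-J}\le2r^{1/8}.
\end{equation}

\emph{Moving the fit from the labels to the group.} We claim that
\begin{equation}\label{eq:swap}
\big|\ip{g}{\bar P\tilde y-\bar Py}-\ip{\bar Pg}{\Delta}\big|\le C\theta\log(e/\theta)/J .
\end{equation}
If $\theta=0$, both inner products vanish. Otherwise let $s=\lceil\log_2(2/\theta)\rceil$, so that $2^{-s}\le\theta\le\min\{\|g\|,\|\Delta\|\}$. Put $g_j=P_jg$ and $u_j=P_j\tilde y-P_jy$. Expanding the right side verifies the identity
\begin{align*}
\ip{g}{u_j}-\ip{g_{j-s}}{\Delta}
={}&\ip{g_{j+s}-g_{j-s}}{u_j-u_{j-2s}}+\ip{g-g_{j+s}}{u_j-u_{j-2s}}\\
&+\ip{g-g_{j-s}}{u_{j-2s}}-\ip{\Delta-u_j}{g_{j-s}} .
\end{align*}
Each of the last three terms pairs residuals with projections at least $s$ levels lower. By \eqref{eq:orth}, their absolute values total at most
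\[
2^{-s}\big(4\rho_{j+s}(g)+2\rho_{j-s}(g)+\rho_j(y)+\rho_j(\tilde y)\big),
\]
and this sums over $j$ to at most $8\theta$.

For the first term, apply \eqref{eq:square} with gap $2s$ to the pairs $(0,g)$ and $(y,\tilde y)$. By Cauchy--Schwarz, its absolute values sum over $j$ to at most
\[
\big(2s\|g\|^2+8\cdot4^{-s}\big)^{1/2}\big(2s\|\Delta\|^2+8\cdot4^{-s}\big)^{1/2}\le(2s+8)\theta .
\]
Finally, $\sum_{j=1}^J(g_j-g_{j-s})=\sum_{J-s<j\le J}g_j$ has norm at most $s\|g\|$. Replacing $g_{j-s}$ by $g_j$ on the left of the identity therefore costs at most $s\theta$ in total. The left side of \eqref{eq:swap} is thus at most $(3s+16)\theta/J$, as claimed.

\emph{The weight.} The function $\bar Pg$ takes values in $[0,1]$. Mix it with the constant $0$ or the constant $1$ to obtain $w$ with $\E w=\pi$. Then $\|w-\bar Pg\|_1=|\E\bar Pg-\pi|\le2r^{1/8}$ by \eqref{eq:mean}. Combining this with \eqref{eq:stat}, \eqref{eq:mean}, \eqref{eq:swap} and $J\ge c\log(1/r)$ proves \eqref{eq:decouple}.
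\end{proof}

The weight $w$ is essentially the score that the same algorithm would produce if it were trained to predict $A$. It depends on neither the outcome nor the label bias. Define a \emph{proxy attribute} $A^*$ by drawing a Bernoulli variable with mean $w(X)$, independently of everything else given $X$.

\begin{corollary}\label{cor:upper}
If $\|\Delta\|_1\le\delta$, then
\[
\tau(\tilde y)=\underbrace{\tau(y)}_{\text{algorithm}}+\underbrace{\gap_{A^*}(\tilde Y-Y)}_{\text{data}}+\ \iota,
\qquad
|\iota|\le\frac{C}{\pi(1-\pi)}\left(\frac{\sqrt{\pi\delta}\,\log\frac{e}{\pi\delta}}{\log(1/r)}+r^{1/8}\right).
\]
In particular, $\omega(\delta)\le2\delta+C\sqrt\delta\log(e/\delta)/\log(1/r)+Cr^{1/8}$ under every $\mu$.
\end{corollary}

\begin{proof}
Divide \eqref{eq:decouple} by $\pi(1-\pi)$. Use $\theta\le\sqrt{\pi\delta}$ and the fact that $\theta\log(e/\theta)$ increases on $(0,1]$. For $\pi=1/2$, the data term is $4\ip{w-1/2}{\Delta}$, which is at most $2\delta$ in absolute value.
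\end{proof}

\section{Classification}\label{sec:class}

In this section we show that the interaction in Corollary \ref{cor:upper} is unavoidable and that mis-specification causes it. We use the standard models for binary outcomes.

\subsection{Data generating process}

The features lie in $\R^D$, the labels are binary, and the model is
\[
\cH_\sigma=\{x\mapsto\sigma(\beta^\top x):\beta\in\R^D\}.
\]
Here $\sigma$ is any $1$-Lipschitz distribution function with $\E\,\zeta\sigma(\zeta)\ge1/4$ for a standard normal $\zeta$. Examples are the probit link, the logit link $1/(1+e^{-4z})$, and the truncated linear link $\clip(1/2+z)$. Rescaling the argument of a link does not change the model. The pseudo-dimension of $\cH_\sigma$ is at most $D$.

Our lower bounds are built from risks of the form $\sigma(\beta^\top X+U)$. The variable $U$ is a nonlinear function of the features that the model omits.

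\subsection{Correctly specified model}

When nothing is omitted, a constant amplification factor is attainable. This follows from the minimum distance method of Yatracos \cite{Yat}, and we include it for comparison. The recorded labels need not follow the model.

\begin{proposition}\label{prop:correct}
There is an algorithm, reliable for $\cH_\sigma$ when $n\ge CD$, with the following property. For every $\mu$, every $y\in\cH_\sigma$, every $\tilde y$, and any two groups of equal size,
\[
|\tau(\tilde y)-\tau(y)|\le4\|\Delta\|_1+C\sqrt{D/n}.
\]
\end{proposition}

\begin{proof}
Let $\|p\|_*=\sup_\beta|\E\,p(X)\operatorname{sign}(\beta^\top X)|\le\|p\|_1$. Since $\sigma$ is monotone, testing with the difference of the coefficient vectors gives $\|h-h'\|_*=\|h-h'\|_1$ for $h,h'\in\cH_\sigma$.

When the labels have mean $f$, let $\phi\in\cH_\sigma$ minimize the empirical version of $\|f-\phi\|_*$ to within $1/n$. The signs form a class of pseudo-dimension at most $D$. Products of these signs with residuals have Rademacher complexity at most $C\sqrt{D/n}$, by $4ab=(a+b)^2-(a-b)^2$ and contraction. By symmetrization, for every $h\in\cH_\sigma$,
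\[
\|F(f)-h\|_1\le\E\|\phi-f\|_*+\|f-h\|_*\le2\|f-h\|_1+C\sqrt{D/n}.
\]
Reliability follows from $\|F(f)-h\|^2\le\|F(f)-h\|_1$. For the bound on $\tau$, take $h=y$ and $f\in\{y,\tilde y\}$, and use \eqref{eq:effect}.
\end{proof}

\subsection{Model mis-specification and bias}

A reliable algorithm must respond to changes of the labels along the model. It cannot respond much to a change at a single point that it has probably never seen. Proposition \ref{prop:transfer} shows that if the difference between these two responses is a small combination of responses to local changes, then some local change has a large effect. We construct two such combinations, one for large models (Theorem \ref{thm:large}) and one for small models (Theorem \ref{thm:few}).

Let $\Omega$ be a finite set. A \emph{kernel} is a positive semidefinite matrix indexed by $\Omega$. It is \emph{normalized} if its diagonal entries equal $1$. Let $K$ be a normalized kernel of rank at most $D$ with $|K(u,v)|<1$ for $u\ne v$, and write $K(u,v)=\psi(u)^\top\psi(v)$ with $\psi(u)\in\R^D$. The \emph{feature distribution of $K$} is the law of
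\[
X=\varepsilon\psi(u),\qquad(\varepsilon,u)\text{ uniform on }\{-1,1\}\times\Omega .
\]
These vectors are distinct, so we identify $X$ with $(\varepsilon,u)$. We regard functions on $\Omega$ as functions of $X$, and write $\mu(E)=|E|/|\Omega|$ for $E\subseteq\Omega$. The algorithm is allowed to know this distribution.

\begin{proposition}\label{prop:transfer}
Let $|\Omega|\ge20n$. Suppose that there is a finite decomposition
\begin{equation}\label{eq:decomp}
K(u,v)-\one\{u=v\}=\sum_tc_t\,\xi_t(u)\,\one_{E_t}(v)\,K_t(u,v),
\end{equation}
where $c_t\ge0$, $|\xi_t|\le1$, and each $K_t$ is a normalized kernel. Suppose also that, for positive numbers $\alpha,\Lambda,Q$:
\begin{enumerate}
\item[(i)] $\mu(E_t)\ge\alpha$ for all $t$, and $\sum_tc_t\,\mu(E_t)\le1/\Lambda$;
\item[(ii)] there is a kernel $\Gamma$ with diagonal entries at most $Q$ such that, for every $t$, the matrix $\Gamma(u,v)-\one_{E_t}(u)K_t(u,v)\one_{E_t}(v)$ is a kernel.
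\end{enumerate}
Put $\delta_0=\alpha/\sqrt Q$. Under the feature distribution of $K$, every algorithm that is reliable for $\cH_\sigma$ satisfies
\[
\omega(\delta)\ge\max\left\{\frac\delta2,\ \frac{c\,\Lambda\min\{\delta,\delta_0\}}{\sqrt{\log(2/\delta_0)}}\right\}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the linear bound.} Cut the segment from $f$ to $f'$ into pieces of $L^1$ length at most $\delta$. For every $g$ with mean $1/2$, this gives
\begin{equation}\label{eq:subadd}
2\ip{2g-1}{F(f)-F(f')}\le\big(1+\|f-f'\|_1/\delta\big)\,\omega(\delta).
\end{equation}
Choose $\beta$ such that $\beta^\top X$ never vanishes. Then $g=\one\{\beta^\top X>0\}$ has mean $1/2$. As $\lambda\to\infty$, the functions $f=\sigma(\lambda\beta^\top X)$ and $f'=\sigma(-\lambda\beta^\top X)$ tend to $g$ and $1-g$. By reliability, the left side of \eqref{eq:subadd} exceeds $1$ for large $\lambda$. Hence $\omega(\delta)\ge\delta/2$.

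Condition (ii) forces $Q\ge1$, so $\delta_0\le1$. The bound just proved therefore settles the case $\Lambda<1$. Assume from now on that $\Lambda\ge1$.

\emph{Step 2: a random omitted variable.} Let $a=10^{-4}/\sqrt{2Q}$. Take independent centered Gaussian vectors $Z_0,Z_1\in\R^\Omega$, where $Z_0(u)=\beta^\top\psi(u)$ for a standard Gaussian $\beta$, and $Z_1$ has covariance $\Gamma+I$. Thus $Z_0$ has covariance $K$. Let $Z=Z_0+aZ_1$. For $z\in\R^\Omega$ define
\[
y_z(\varepsilon,u)=\sigma(\varepsilon z(u)),\qquad
\Psi(z)(u)=\tfrac12\big(F(y_z)(1,u)-F(y_z)(-1,u)\big).
\]
Then $y_{Z_0}\in\cH_\sigma$ and $|\Psi|\le1/2$. Also $\ip{\Psi(z)}{W}=\ip{F(y_z)}{\varepsilon W}$ for every $W\in\R^\Omega$.

Changing one coordinate of $z$ by $\eta$ changes the law of one training example by at most $|\eta|/|\Omega|$ in total variation. So $\Psi$ is Lipschitz, and its partial derivatives are bounded by $n/|\Omega|\le1/20$. For a matrix $M$, put
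\[
T[M]=\frac1{|\Omega|}\sum_{u,v}M(u,v)\,\E\,\frac{\partial\Psi(z)(u)}{\partial z(v)}\bigg|_{z=Z}.
\]
This is linear in $M$, and $T[I]\le1/20$.

The vector $Z$ is nondegenerate. If $(W,Z)$ is centered and jointly Gaussian, Gaussian integration by parts \cite{Stein} gives
\begin{equation}\label{eq:stein}
\E\ip{\Psi(Z)}{W}=T[M],\qquad M(u,v)=\E\,W(u)Z(v).
\end{equation}

\emph{Step 3: the response along the model.} We have $\E\|y_Z-y_{Z_0}\|^2\le2Qa^2=10^{-8}$. By Markov's inequality, $\|y_Z-y_{Z_0}\|\le10^{-3}$ except with probability $10^{-2}$. Reliability then gives $\E\|F(y_Z)-y_{Z_0}\|^2\le0.02$. Use \eqref{eq:stein} with $W=Z_0$, together with $\E\|Z_0\|^2=1$ and Cauchy--Schwarz:
\[
T[K]=\E\ip{F(y_Z)}{\varepsilon Z_0}\ge\E\,\zeta\sigma(\zeta)-\sqrt{0.02}\ge\tfrac1{10}.
\]
Hence $T[K-I]\ge1/20$. Write $M_t(u,v)=\xi_t(u)\one_{E_t}(v)K_t(u,v)$. By \eqref{eq:decomp} and (i), there is an index $t$ with
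\[
T[M_t]\ge\Lambda\,\mu(E_t)/20 .
\]

\emph{Step 4: the label bias.} Fix this $t$. By (ii), we can realize $Z_1$ as $\one_{E_t}V+Z_2$, where $V,Z_2,Z_0$ are independent centered Gaussian vectors and $V$ has covariance $K_t$. Set
\[
Z'=Z_0+a(-\one_{E_t}V+Z_2),\qquad W=\xi_tV .
\]
The labelings $y_Z$ and $y_{Z'}$ agree outside $E_t$, and
\begin{equation}\label{eq:size}
\E\|y_Z-y_{Z'}\|_1\le2a\,\mu(E_t).
\end{equation}
The pairs $(Z',-W)$ and $(Z,W)$ have the same law, and $\E\,W(u)Z(v)=aM_t(u,v)$. By \eqref{eq:stein},
\[
\E\ip{\Psi(Z)-\Psi(Z')}{W}=2a\,T[M_t]\ge\gamma,\qquad\gamma=a\Lambda\,\mu(E_t)/10 .
\]

\emph{Step 5: the groups.} Let $L=\sqrt{2\log(20/(a\alpha))}$, and let $W_L$ be $W$ truncated to $[-L,L]$. Each $W(u)$ is centered Gaussian with variance at most $1$, so
\[
\E|W(u)-W_L(u)|\le e^{-L^2/2}=a\alpha/20\le\gamma/2 .
\]
Put $g=(1+\varepsilon W_L/L)/2$. For every realization, $g$ takes values in $[0,1]$ and has mean $1/2$. Since $|\Psi(Z)-\Psi(Z')|\le1$,
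\begin{equation}\label{eq:shift}
\E\,2\ip{2g-1}{F(y_Z)-F(y_{Z'})}=\frac2L\,\E\ip{\Psi(Z)-\Psi(Z')}{W_L}\ge\frac\gamma L .
\end{equation}
Take expectations in \eqref{eq:subadd}, and use \eqref{eq:size} and \eqref{eq:shift}:
\[
\omega(\delta)\ge\frac{\gamma/L}{1+2a\mu(E_t)/\delta}\ge\frac{\Lambda\min\{\delta,a\alpha\}}{30L}.
\]
As $a\alpha$ is an absolute constant times $\delta_0$, the proof is complete.
\end{proof}

\begin{theorem}\label{thm:large}
Let $\delta\le1/16$, $n\ge2D$, and $k=\lceil\log_2(40n/D)\rceil$. If $D\ge(2/\delta)^k$, there is a feature distribution on $\R^D$ under which every algorithm that is reliable for $\cH_\sigma$ satisfies
\[
\omega(\delta)\ge c\left(\delta+\frac{\sqrt\delta}{\log(1/\delta)\,\log(n/D)}\right).
\]
\end{theorem}

\begin{proof}
\emph{The features.} Let $N$ be the power of $4$ with $1/\delta\le N<4/\delta$. Let $\mathsf H$ be the $N\times N$ tensor power of the $4\times4$ matrix with $1$ on the diagonal and $-1$ elsewhere. It is symmetric, has entries $\pm1$ and unit diagonal, and satisfies $\mathsf H^2=NI$. So $(I-\mathsf H/\sqrt N)/2$ is an orthogonal projection of rank $(N-\sqrt N)/2$. Consequently
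\[
R=\frac{\sqrt N\,I-\mathsf H}{\sqrt N-1}
\]
is a normalized kernel of rank at most $N/2$. Its off-diagonal entries have absolute value at most $2/\sqrt N\le1/2$.

Let $M=\lfloor D/(N/2)^k\rfloor\ge1$, and take
\[
\Omega=[M]\times[N]^k,\qquad K=I_M\otimes R^{\otimes k}.
\]
The rank of $K$ is at most $D$, and $|\Omega|=MN^k\ge2^{k-1}D\ge20n$.

\emph{The decomposition.} For $S\subseteq[k]$, obtain $K_S$ from $K$ by replacing the factors $R$ in the positions $S$ by $I_N$. Thus $K_\emptyset=K$ and $K_{[k]}=I$. Replace the factors one at a time in a uniformly random order, and average the telescoping sum. This gives
\[
K-I=\sum_{j=1}^k\ \sum_{S\not\ni j}p_{|S|}\,(K_S-K_{S\cup\{j\}}),\qquad p_m=\frac{m!\,(k-1-m)!}{k!},
\]
where $\sum_{S\not\ni j}p_{|S|}=1$ for each $j$.

Let $K_S^{j}$ be $K_S$ with the factor in position $j$ replaced by the all-ones matrix. Then $G_j=\sum_{S\not\ni j}p_{|S|}K_S^j$ is a normalized kernel, and
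\[
(K-I)(u,v)=\sum_{j=1}^k(R-I_N)(u_j,v_j)\,G_j(u,v).
\]
This has the form \eqref{eq:decomp}, with $t=(j,i)\in[k]\times[N]$ and
\[
E_t=\{v:v_j=i\},\qquad K_t=G_j,\qquad c_t=\frac2{\sqrt N},\qquad\xi_t(u)=\frac{\sqrt N}2\,(R-I_N)(u_j,i).
\]
Condition (i) holds with $\alpha=1/N$ and $\Lambda=\sqrt N/(2k)$.

\emph{The omitted variable.} Take $\Gamma=\sum_{S\ne\emptyset}p_{|S|-1}K_S$. Its diagonal entries equal
\[
Q=\sum_{m=1}^k\binom km p_{m-1}=\sum_{m=1}^k\frac1m\le1+\log k .
\]
The terms of $\Gamma$ with $j\in S$ sum to
\[
\one\{u_j=v_j\}\,G_j(u,v)=\sum_{i=1}^N\one_{E_{(j,i)}}(u)\,G_j(u,v)\,\one_{E_{(j,i)}}(v).
\]
Each summand here is a kernel, as is each remaining term of $\Gamma$. So (ii) holds.

\emph{Conclusion.} If $k\le\sqrt N/2$, then $Q\le C\log(1/\delta)$ and $\delta\ge\delta_0\ge c\delta/\sqrt{\log(1/\delta)}$. Proposition \ref{prop:transfer} gives $\omega(\delta)\ge c\sqrt\delta/(k\log(1/\delta))$. If $k>\sqrt N/2$, then $\sqrt\delta/k<2\delta$, and the same bound follows from $\omega(\delta)\ge\delta/2$. Finally, $k\le C\log(n/D)$.
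\end{proof}

Let $\omega^*(\delta,n,D)$ be the best guarantee available for all models of pseudo-dimension at most $D$. That is, it is the infimum of the numbers $b$ such that every such model has an algorithm which, under every $\mu$, is reliable and satisfies $\omega(\delta)\le b$.

\begin{corollary}\label{cor:law}
Let $\delta\le1/16$ and $n/D\ge C\delta^{-16}$, and let $D$ be as large as Theorem \ref{thm:large} requires. Then
\[
c\left(\delta+\frac{\sqrt\delta}{\log(1/\delta)\log(n/D)}\right)\le\omega^*(\delta,n,D)\le C\left(\delta+\frac{\sqrt\delta\,\log(1/\delta)}{\log(n/D)}\right).
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem \ref{thm:large}. For the upper bound, use Corollary \ref{cor:upper} with $r=C\sqrt{D/n}$. The assumption on $n/D$ gives $r\le10^{-6}$ and $r^{1/8}\le\delta$.
\end{proof}

The same construction shows that sampling bias is amplified even when every label is correct.

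\begin{corollary}
In the setting of Theorem \ref{thm:large}, suppose also that $k\le\delta^{-1/2}/2$. For every reliable algorithm there are a true risk $y$, two groups of equal size, and a set $E$ with $\mu(E)\le\delta$, such that excluding $E$ from the training population changes the outcome bias in the full population by at least
\[
\frac{c\sqrt\delta}{\log(1/\delta)\log(n/D)} .
\]
\end{corollary}

\begin{proof}
Here $\Lambda\ge1$ and $\mu(E_t)=1/N\le\delta$. By \eqref{eq:shift}, some realization of $(y_Z,y_{Z'},g)$ makes $2\ip{2g-1}{F(y_Z)-F(y_{Z'})}$ at least $\gamma/L$, which is at least of the stated order. The two risks agree outside $E=E_t$. Once $E$ is excluded, they give the same training distribution and hence the same mean score. By the triangle inequality, the exclusion changes the outcome bias by at least $\gamma/(2L)$ for one of them.
\end{proof}

Theorem \ref{thm:large} requires many features. It leaves open whether a small model could avoid amplification with a sample size that is a large power of $D/\delta$. The next result rules this out.

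\begin{theorem}\label{thm:few}
Let $m\ge1$ be an integer and $\delta\le2^{-6m}$. There is a feature distribution in dimension $D\le1/\delta$ under which every algorithm that is reliable for $\cH_\sigma$ and uses $n\le\frac1{20}\delta^{-2^m/(6m)}$ samples satisfies
\[
\omega(\delta)\ge\frac{c\,\delta^{1-1/(3m)}}{m2^m\sqrt{\log(1/\delta)}} .
\]
\end{theorem}

\begin{proof}
\emph{The features.} By Bertrand's postulate, choose a prime $q$ with $\frac12\delta^{-1/(3m)}\le q\le\delta^{-1/(3m)}$. The assumption on $\delta$ gives $q\ge\delta^{-1/(6m)}$. Let $\Omega$ be the space of multilinear polynomials in $m$ variables over $\mathbb F_q$. Then $|\Omega|=q^{2^m}\ge20n$.

Think of $u\in\Omega$ as an individual with one categorical attribute $u(z)$ for each $z\in\mathbb F_q^m$. Use the dummy variables $q^{-m/2}\one\{u(z)=b\}$ as the coordinates of $\psi(u)$. There are $D=q^{m+1}\le1/\delta$ of them, and
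\[
K(u,v)=\Pr_z\big(u(z)=v(z)\big)
\]
for uniform $z$. A multilinear polynomial is determined by its values on $\{0,1\}^m$, so $0\le K(u,v)<1$ for $u\ne v$.

\emph{The decomposition.} List $\{0,1\}^m$ as $z_1,\dots,z_{2^m}$. Let $G_j(u,v)$ be the indicator that $u$ and $v$ agree on $z_1,\dots,z_{j-1}$. This is a normalized kernel. Splitting according to the first disagreement gives
\[
(K-I)(u,v)=\sum_jG_j(u,v)\,\one\{u(z_j)\ne v(z_j)\}\,K(u,v).
\]
For $d\in\mathbb F_q^m$, let $u_{j,d}$ be the univariate polynomial $u(z_j+\lambda d)$ in $\lambda$. Its degree is at most $m$. For fixed $\lambda\ne0$, the point $z_j+\lambda d$ is uniform when $d$ is uniform. Hence, for each $j$,
\[
K(u,v)=\frac1{q^m(q-1)}\sum_d\#\{\lambda\ne0:u_{j,d}(\lambda)=v_{j,d}(\lambda)\}.
\]
Let $t=(j,d,p)$, where $p$ ranges over the polynomials that occur as $v_{j,d}$ for some $v\in\Omega$. The last two displays give \eqref{eq:decomp} with
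\begin{gather*}
E_t=\{v:v_{j,d}=p\},\qquad K_t=G_j,\qquad c_t=\frac m{q^m(q-1)},\\
\xi_t(u)=\frac1m\,\one\{u(z_j)\ne p(0)\}\;\#\{\lambda\ne0:u_{j,d}(\lambda)=p(\lambda)\}.
\end{gather*}
If $u(z_j)\ne p(0)$, then $u_{j,d}-p$ is a nonzero polynomial of degree at most $m$. It has at most $m$ roots, so $0\le\xi_t\le1$.

\emph{The parameters.} For fixed $(j,d)$, the sets $E_t$ partition $\Omega$. They are the fibers of a linear map into a space of size $q^{m+1}$. Thus (i) holds with
\[
\alpha=q^{-(m+1)},\qquad\Lambda=\frac{q-1}{m2^m}.
\]
For (ii), take $\Gamma(u,v)=\sum_t\one_{E_t}(u)K_t(u,v)\one_{E_t}(v)$. Its diagonal entries equal $Q=2^mq^m\le q^{2m}$. Therefore $\delta_0\ge q^{-3m}\ge\delta$, and Proposition \ref{prop:transfer} gives the result.
\end{proof}

\begin{corollary}\label{cor:few}
Each of the following holds for all reliable algorithms, under a suitable feature distribution in dimension at most $1/\delta$.
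\begin{enumerate}
\item[(a)] For fixed $a\ge2$ and sufficiently small $\delta$, if $n\le\delta^{-a}$, then $\omega(\delta)\ge\delta^{1-c/\log a}$.
\item[(b)] Let $\ell=\log_2(1/\delta)$ be sufficiently large. If $n\le2^{2^{\sqrt\ell/3}}$, then $\omega(\delta)\ge2^{\sqrt\ell/2}\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take the least $m$ with $2^m/(6m)>a$. Then $m\le C\log a$, and Theorem \ref{thm:few} gives $\omega(\delta)\ge\delta^{1-1/(4m)}$ for small $\delta$.

For (b), take $m=\lfloor\sqrt\ell/3\rfloor$. Then $\ell2^m/(6m)\ge\frac14\sqrt\ell\,2^{\sqrt\ell/3}$, so the condition on $n$ in Theorem \ref{thm:few} holds for large $\ell$. The amplification factor is at least $c\,2^{2\sqrt\ell/3}/\ell$, which exceeds $2^{\sqrt\ell/2}$ for large $\ell$.
\end{proof}

For these same models, Proposition \ref{prop:correct} gives a constant amplification factor from $O(\delta^{-3})$ samples under correct specification. Under mis-specification, no sample size of the form $\exp(\operatorname{polylog}(1/\delta))$ gives even a polylogarithmic factor.

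\section{Discussion}

Data bias and mis-specification cannot in general be assessed separately and then added with the data term kept proportional to the amount of bad data. When the groups are unknown to the algorithm, the two causes interact, and the interaction can far exceed the data bias that triggers it. Changing the loss, regularizing, or leaving the model class does not remove this worst case. For large models, the $\sqrt\delta$ guarantee of least squares over a convex class is optimal up to logarithmic factors, unless the number of samples per parameter is enormous. Corollary \ref{cor:upper} shows what additional data can buy. Knowing the groups in advance avoids the problem \cite{HPS}, which gives a statistical reason to record sensitive attributes.

The results have limits. The lower bounds use specially designed feature distributions and groups, they are asymptotic in $\delta$, and they do not describe typical data sets. The algorithm of Section \ref{sec:reg} comes with no guarantee on running time. Our bounds match only when $D$ is large relative to $n/D$ and $1/\delta$. When $n$ is a large power of $D/\delta$, Theorem \ref{thm:few} shows that amplification is polynomial, but the best exponent remains open. The third cause named in \cite{FLZ}, human intervention, is outside our analysis.

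\end{document}
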